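# A Pathwise Proof of the Optimal Rule for Irreversible Environmental Conversion

Claude

*Autonomous unpublished manuscript*

An environment can be converted, gradually and irreversibly, to a second use. Scheinkman and Zariphopoulou found the value function and the optimal policy when the two benefit flows are geometric Brownian motions and perfect substitutes, and relative risk aversion is a constant in $(0,1)$. We give a short proof of their theorem, with the misprints in its statement corrected, for every discount rate that makes the value function finite. After a change of measure, we replace calendar time by a clock that advances when the future maximum of the benefit ratio falls. On this clock, their policy does at least as well as any other along almost every path. *Journal of Economic Literature* Classification Numbers: C61, D90, Q30.

## 1. INTRODUCTION

This paper concerns a planner who decides over time how much of an environment to convert and who cannot undo any conversion. For log-linear benefits and power utility of their sum, the main theorem of Scheinkman and Zariphopoulou [15, Theorem 5.1] identifies the value function. It also shows that the converted fraction should follow the running maximum of a function $\psi$ of the benefit ratio $Z$. We give a new proof of that theorem. The viscosity results of [15] for general diffusions are neither used nor reproved.

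The idea is as follows. Suppose it were known that $Z$ could only fall. Conversion is profitable while $Z>1$ and costly afterwards, so any increasing schedule would be dominated by a constant one, and only a number would remain to be chosen. In Section 3 we show that this is in effect the general case. The payoff of every policy can be computed with $Z_t$ replaced by the falling process $\sup_{s\ge t}Z_s$. In Section 4 we choose the best constant, which gives the exercise boundary of [15]. In Section 5 we observe that the running-maximum policy has already reached that constant when the new clock starts.

Three other methods apply to problems of this kind.

- *Verification.* The proof in [15], which builds on Kobila [12], constructs a smooth solution of the Hamilton-Jacobi-Bellman equation and then uses a comparison theorem and Itô's formula.
- *First-order conditions.* Bank [2], Riedel and Su [14], Ferrari [9] and Ferrari and Salminen [10] solve these conditions with the representation theorem of Bank and El Karoui [3]. Sexton [16] uses Snell envelopes instead.
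- *Optimal stopping.* The shortest earlier route we know is to split the policy into a continuum of stopping times, as in Baldursson and Karatzas [1], and solve each stopping problem with the Green function, as in Crocce and Mordecki [7, Theorem 3.3]. One then reassembles the policy and its value.

The present proof has no differential equation, supergradient, stopping problem or Green function. It imports two textbook facts about Brownian motion with drift, stated in Section 3, and the comparison between policies is the single inequality (12). In exchange, it relies on the special form of the model.

Several ingredients are borrowed. Removing the discount factor with an exponential martingale is the method of Beibel and Lerche [4], which Matomäki [13] applied to a different singular control problem. Lemma 3.1 is a known kind of identity for future suprema (see Bentata and Yor [5, Theorem 5.1]), and we prove the case we need. Reducing a stochastic problem to a pathwise one is the theme of Davis and Karatzas [8]. Static characterizations of the boundary, like that of Section 4, appear in [6], [10] and [12]. What we have not found elsewhere is the use of the future maximum as a clock that makes a monotone control problem solvable path by path.

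## 2. THE MODEL

The benefits per unit of preserved and of converted environment satisfy

$$dX_t=\mu X_t\,dt+\sigma X_t\,dW^1_t,\qquad dY_t=\mu_1Y_t\,dt+\sigma_1Y_t\,dW^2_t,$$

with $X_0=x>0$, $Y_0=y>0$ and $\sigma,\sigma_1>0$. The Brownian motions have correlation $\gamma\in(-1,1)$ and generate the filtration $(\mathcal F_t)$. A *policy* is a progressively measurable, non-decreasing process $\Theta=(\theta_t)$ with $\theta_0=\theta\in[0,1]$ and $\theta_t\le1$.

Fix $0<p<1$ and write

$$Z_t=\frac{Y_t}{X_t},\qquad z=\frac yx,\qquad f(w,q)=\frac{[1+q(w-1)]^p}{p}.$$

The payoff of a policy is

$$J(\Theta)=E\int_0^\infty e^{-\beta t}\frac{[(1-\theta_t)X_t+\theta_tY_t]^p}{p}\,dt=E\int_0^\infty e^{-\beta t}X_t^pf(Z_t,\theta_t)\,dt,$$

and the value function is $v(x,y,\theta)=\sup_\Theta J(\Theta)$.

We keep the constants of [15]:

$$\bar\beta=\beta-\mu p+\tfrac12p(1-p)\sigma^2,\qquad k_1^2=\sigma^2-2\gamma\sigma\sigma_1+\sigma_1^2>0,$$

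$$k_2=\mu_1-\mu+(1-p)(\sigma^2-\gamma\sigma\sigma_1).$$

Since $X_t^pZ_t^\rho=X_t^{p-\rho}Y_t^\rho$ is lognormal, a direct computation gives

$$E\big[e^{-\beta t}X_t^pZ_t^\rho\big]=x^pz^\rho e^{tG(\rho)},\qquad G(\rho)=\tfrac12k_1^2\rho^2+\big(k_2-\tfrac12k_1^2\big)\rho-\bar\beta. \tag{1}$$

Our only assumption on the discount rate is

$$G(0)<0\quad\text{and}\quad G(p)<0. \tag{2}$$

The roots of $G$ then satisfy $\rho_2<0<p<\rho_1$. We set $\nu=\frac12k_1^2(\rho_1-\rho_2)$.

*Remark 2.1.* By (1), condition (2) says that the constant policies $0$ and $1$ have finite payoffs, so it is necessary for $v$ to be finite. The assumption $\bar\beta>\max(k_1^2,k_2)$ of [15] gives $G(0)<0$ and $G(1)<0$, and hence implies (2) by convexity.

## 3. A CHANGE OF MEASURE AND OF CLOCK

Policies are functionals of the Brownian path, so we may take $W=(W^1,W^2)$ to be the coordinate process on $C([0,\infty),\mathbb R^2)$. We use two facts from [11, Section 3.5].

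(a) If $N_t=\exp(b\cdot W_t+ct)$ has mean one for all $t$, there is a probability $Q$ with density $N_t$ on each $\mathcal F_t$. Under $Q$, $W$ is a Brownian motion with the same covariance and a constant drift.

(b) The overall maximum of a Brownian motion started at $0$, with variance $k^2$ per unit time and drift $-\nu<0$, is exponentially distributed with parameter $2\nu/k^2$.

By (1), fact (a) applies to $N_t=e^{-\beta t}(X_t/x)^p(Z_t/z)^{\rho_2}$. Applying it at each $t$ gives

$$J(\Theta)=x^pz^{\rho_2}\,E^Q\int_0^\infty Z_t^{-\rho_2}f(Z_t,\theta_t)\,dt. \tag{3}$$

Also by (1),

$$E^Q(Z_t/z)^\lambda=e^{tG(\rho_2+\lambda)}=e^{t(k_1^2\lambda^2/2-\nu\lambda)}.$$

Thus under $Q$ the Brownian motion $\log Z$ has variance $k_1^2$ per unit time and drift $-\nu$. In particular $Z_t\to0$, $Q$-a.s.

Define the future maximum, the overall maximum and the new clock by

$$R_t=\sup_{s\ge t}Z_s,\qquad S=R_0,\qquad A_t=\log(S/R_t).$$

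By (b),

$$Q(S>w)=\min\{1,(z/w)^{\rho_1-\rho_2}\}. \tag{4}$$

On $Q$-almost every path, $R$ decreases continuously from $S$ to $0$, and it is locally constant on the open set $\{t:R_t>Z_t\}$. Therefore

$$R_t=Z_t\quad\text{for }dA\text{-almost every }t, \tag{5}$$

and the substitution $w=R_t$ gives, for every Borel function $g\ge0$,

$$\int_0^\infty g(R_t)\,dA_t=\int_0^Sg(w)\,\frac{dw}{w}. \tag{6}$$

The clock $A$ depends on the future, but on average it runs at constant speed whatever the past has been.

**LEMMA 3.1.** *If $H\ge0$ is adapted and left-continuous, then*

$$E^Q\int_0^\infty H_t\,dA_t=\nu\,E^Q\int_0^\infty H_t\,dt.$$

*Proof:* The variable $D_t=\log(R_t/Z_t)$ depends only on the increments of $\log Z$ after time $t$, and by (b) it has the same exponential law for every $t$. So for $s<t$,

$$A_t-A_s=\log(Z_s/Z_t)+D_s-D_t$$

is independent of $\mathcal F_s$ and has mean $\nu(t-s)$. The measures $dQ\,dA_t$ and $\nu\,dQ\,dt$ therefore give the same finite mass to every set $B\times(s,t]$ with $B\in\mathcal F_s$. These sets form a $\pi$-system, so the measures agree on the $\sigma$-field they generate. Every adapted left-continuous process is measurable for that $\sigma$-field. ∎

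**PROPOSITION 3.1.** *For every policy $\Theta$,*

$$J(\Theta)=\frac{x^pz^{\rho_2}}{\nu}\,E^Q[I(\Theta)],\qquad\text{where}\quad I(\Theta)=\int_0^\infty R_t^{-\rho_2}f(R_t,\theta_t)\,dA_t. \tag{7}$$

*Proof:* A policy has countably many jump times, and these are null for both $dt$ and $dA$. We may thus replace $\theta_t$ by $\theta_{t-}$ in (3) and (7). Apply Lemma 3.1 to the integrand of (3), and then use (5). ∎

## 4. THE EXERCISE BOUNDARY

By (6), putting a constant $q$ in place of $\theta_t$ turns $I$ into $\Phi(S,q)$, where

$$\Phi(m,q)=\int_0^mf(w,q)\,w^{-\rho_2-1}\,dw,\qquad m>0,\quad 0\le q\le1.$$

This function is continuous, and strictly concave in $q$. So $\Phi(m,\cdot)$ has a unique maximizer $\psi(m)\in[0,1]$, which is continuous in $m$. Writing $\vee$ for the maximum, we have

$$V(m):=\max_{\theta\le q\le1}\Phi(m,q)=\Phi\big(m,\theta\vee\psi(m)\big). \tag{8}$$

The exercise boundary of [15, Eq. (50)] is $\phi(q)=\sup\{m:\Phi_q(m,q)<0\}$, where

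$$\Phi_q(m,q)=\int_0^m(w-1)(1-q+qw)^{p-1}w^{-\rho_2-1}\,dw. \tag{9}$$

**PROPERTY 4.1.** *The function $\psi$ is non-decreasing. It is the inverse of $\phi$, extended by $0$ for $m\le\phi(0)$ and by $1$ for $m\ge\phi(1)$.*

*Proof:* The integrand in (9) is negative for $w<1$. For $w>1$ it is at least $(w-1)w^{p-\rho_2-2}$, which is positive and not integrable at infinity. Hence $\Phi_q(m,q)$ has the sign of $m-\phi(q)$. (If $q=1$ and $\rho_2\ge p-1$, the integral is $-\infty$ and $\phi(1)=\infty$. In every other case $\phi(q)$ is finite.)

The first-order conditions for maximizing $\Phi(m,\cdot)$ now give the second assertion. They also show that, for $q<1$, we have $\psi(m)>q$ if and only if $m>\phi(q)$. This gives the first. ∎

**PROPERTY 4.2.** *Let $h(w)=f(w,\theta\vee\psi(w))$. Then $V(m)=\int_0^mh(w)\,w^{-\rho_2-1}\,dw$.*

*Proof:* Let $m<m'$. By (8), $V(m')-V(m)$ lies between the two values of $\int_m^{m'}f(w,q)w^{-\rho_2-1}dw$ at $q=\theta\vee\psi(m)$ and $q=\theta\vee\psi(m')$. As $\psi$ is continuous, $V'(m)=h(m)m^{-\rho_2-1}$. Finally, $V(0+)=0$. ∎

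## 5. THE MAIN THEOREM AND CONCLUSION

The following is Theorem 5.1 of [15], with the misprints listed in Appendix A corrected.

**THEOREM 5.1.** *In the model of Section 2, let $0<p<1$ and assume (2). With $h(w)=f(w,\theta\vee\psi(w))$, define*

$$u(z,\theta)=\frac{2}{(\rho_1-\rho_2)k_1^2}\left[z^{\rho_2}\int_0^z\frac{h(w)}{w^{\rho_2+1}}\,dw+z^{\rho_1}\int_z^\infty\frac{h(w)}{w^{\rho_1+1}}\,dw\right]. \tag{10}$$

*Then, for all $x,y>0$ and $0\le\theta\le1$:*

*(i) $v(x,y,\theta)=x^pu(y/x,\theta)<\infty$;*

*(ii) the policy $\Theta^*$ given by*

$$\theta_t^*=\max\Big\{\theta,\ \sup_{s\le t}\psi(Y_s/X_s)\Big\},\qquad t>0, \tag{11}$$

*is optimal, and every optimal policy coincides with it almost surely.*

*Proof:* Fix a policy $\Theta$ and a path on which $R$ decreases continuously to $0$. Let $\ell=\inf\{t\ge 0:R_t\le1\}$ and $q=\theta_\ell$. Before $\ell$ we have $R_t>1$ and $\theta_t\le q$. From $\ell$ on we have $R_t\le1$ and $\theta_t\ge q$. In both cases

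$$\theta_t\,(R_t-1)\le q\,(R_t-1), \tag{12}$$

that is, $f(R_t,\theta_t)\le f(R_t,q)$. By (6) and (8),

$$I(\Theta)\le\Phi(S,q)\le V(S).$$

Now consider $\Theta^*$. By (6), $R_t<S$ for $dA$-almost every $t$. At any such $t$ the overall maximum of $Z$ has already occurred, so $\theta^*_t=\theta\vee\psi(S)$, because $\psi$ is non-decreasing. Hence

$$I(\Theta^*)=\Phi\big(S,\theta\vee\psi(S)\big)=V(S).$$

By Proposition 3.1, $\Theta^*$ is optimal. By Property 4.2, Tonelli's theorem and (4), its payoff is

$$\frac{x^pz^{\rho_2}}{\nu}\,E^Q[V(S)]=\frac{x^pz^{\rho_2}}{\nu}\int_0^\infty h(w)\,w^{-\rho_2-1}\,Q(S>w)\,dw=x^pu(z,\theta).$$

This is finite because $h(w)\le(1\vee w)^p/p$ and $\rho_2<0<p<\rho_1$.

For uniqueness, note that $f(Z_t,\cdot)$ is strictly concave unless $Z_t=1$, an event of probability zero for $t>0$. If an optimal policy differed from $\Theta^*$ on a set of positive $dt\,dP$ measure, the average of the two would do strictly better. So the two agree almost everywhere. As both are monotone and $\Theta^*$ is continuous on $(0,\infty)$, almost surely they agree at all times. ∎

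*Remark 5.1.* The function $u$ is also the value function of the reduced problem in [15, Eqs. (38)–(39)], with the utility there divided by $p$. Indeed, the proof needs only $k_1>0$ from the volatilities. It therefore applies with $X\equiv1$ and with $(\bar\beta,k_2,k_1)$ in place of $(\beta,\mu_1,\sigma_1)$, a substitution that leaves $G$ unchanged.

*Remark 5.2.* The initial states excluded above are trivial. If $y=0$, it is optimal never to convert, and the value is $x^p(1-\theta)^p/(p\bar\beta)=x^pu(0+,\theta)$. If $x=0$, it is optimal to convert everything at once.

*Remark 5.3.* The theorem includes the range $\rho_2\ge p-1$, which is set aside in [15, Remark 4.5]. There $\psi<1$ everywhere, and a planner who starts from $\theta<1$ never completes the conversion.

We have shown that, with log-linear benefits and power utility of their sum, the conversion problem is an average of static problems indexed by the highest benefit ratio $S$ that will ever occur under $Q$. The planner does not know $S$ in advance. But the clock $A$ does not start until $S$ has been reached, so treating each record as if it were the last costs nothing. This is why the optimal policy follows the running maximum, and why its boundary is the first-order condition of a problem in one real variable.

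## APPENDIX A

### Misprints in the Original Statement

Equation numbers from [15] refer to the authors' manuscript version, and the journal version may differ. Two formulas there cannot be taken literally. Nothing in this appendix is used in the proof.

First, the policy is printed with $\min$ where (11) has $\max$. The printed process never exceeds $\theta$. The policy described in words in Sections 4.1 and 5 of [15] is (11).

Second, formula (48) of [15] has $\sigma^2$ in place of $k_1^2$, and it splits the integrals at $\phi(\theta)$ instead of $z$. The printed expression is unbounded as $z\downarrow0$, which is impossible because $v$ is non-decreasing in $y$. Once the constant is corrected, it agrees with (10) on the boundary $z=\phi(\theta)$. For general $z$, (10) is what the variation-of-constants formula (A.8) of [15], with the same corrected constant, gives for their equations (46)–(47), namely

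$$\bar\beta u-\tfrac12k_1^2z^2u_{zz}-k_2zu_z=f\big(z,\theta\vee\psi(z)\big).$$

Thus (10) is the function that [15] constructs.
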